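# The Range of the Maximum Entropy Rate over the Tree Representations of a Noiseless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böcherer, da Rocha, Pimentel and Mathar described the inputs of a constrained system as random walks on a tree, and stated that the maximum entropy rate is the same for every tree that represents the system. Here the dependence on the tree is determined, for arbitrary constraints over a finite alphabet and finitely branching trees without leaves. If a system has such a tree, the maximum entropy rates of its trees fill exactly the interval from a Hausdorff-type covering capacity to the combinatorial capacity. All trees with bounded branch weights give the same value, which can lie strictly inside the interval. When a bounded tree exists, every larger value in the interval is obtained with branch weights that grow arbitrarily slowly.

## I. INTRODUCTION

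The strings accepted by a constrained system can be cut into blocks in many ways. Each way defines a tree, and an input source is a random walk on that tree. Its entropy rate compares entropy with average weight after a given number of blocks. The blocks belong to our description and not to the system, so we ask: which maximum entropy rates can one system have as the tree varies?

*Previous work:* For regular constraints, Shannon [1] identified the maximum entropy rate of a discrete noiseless channel (DNC) with its combinatorial capacity $\mathsf C$; see [2] for a full proof. Böcherer et al. [3] represented general DNCs by trees, observed that the tree is not unique, and stated that every tree gives the value $\mathsf C$. Their argument optimizes each level of the tree separately, and the optimal distributions need not belong to a single process. Their later work claims only the upper bound $\mathsf C$ for general input processes [4], and proves equality for run-length sets [5].

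Conservation of entropy under variable-length coding is known for asymptotically mean stationary sources [6]. Entropy rates of two processes on one weighted tree are compared in [7]. Our tools come from flows on trees [8] and from dimension theory [9]–[11]. We know of no earlier determination of how the maximum varies with the tree.

*Contributions:* For DNCs over a finite alphabet that are represented by finitely branching trees without leaves, we define two capacities $\mathsf D$ and $\mathsf S$ from the accepted strings and their weights alone. We prove the following.

1. The set of maximum entropy rates over all trees is the interval $[\mathsf D,\mathsf C]$. The independence stated in [3] therefore holds if and only if $\mathsf D=\mathsf C$.
2. Every tree with bounded branch weights has maximum entropy rate $\mathsf S$, although the rate of an individual process can differ between two such trees.
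3. If a bounded tree exists, every value in $[\mathsf S,\mathsf C]$ occurs with branch weights of arbitrarily slow prescribed growth.

Section II defines the capacities, and Section III treats trees and sources. Section IV states the problem and gives two examples. The three results are proved in Section V.

## II. DISCRETE NOISELESS CHANNELS

### A. Definitions and Notation

**Definition 1.** A DNC $(A,w)$ is a set $A$ of strings over a finite alphabet, containing the empty string $\varepsilon$, together with positive symbol weights. The weight $w(a)$ of a string is the sum of the weights of its symbols.

We choose the unit of weight so that every symbol has weight at least 1. We write $a\preceq b$ if $a$ is a prefix of $b$, and then call $b$ an extension of $a$. We write $a\prec b$ if also $a\ne b$. For $B\subseteq A$, put

$$G_B(s)=\sum_{b\in B}e^{-sw(b)},\qquad N_B(v,t)=|\{b\in B: v\preceq b,\ w(b)\le t\}|.$$

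The *capacity* of $B$ is $\mathsf C(B)=\inf\{s\ge0:G_B(s)<\infty\}$. For nonempty $B$,

$$\mathsf C(B)=\limsup_{t\to\infty}\frac{\ln N_B(\varepsilon,t)}{t},$$

and $\mathsf C=\mathsf C(A)<\infty$ is the combinatorial capacity [4, Theorem 1]. The capacity of a finite union is the largest capacity of its parts. This gives the symbolic form of a known property of box dimension; compare [11].

**Lemma 1.** *If $\mathsf C(B)>0$, there is an infinite sequence $z$ such that, for every $u\prec z$, the extensions of $u$ in $B$ have capacity $\mathsf C(B)$.*

*Proof.* The empty string has this property. If $u$ has it, then so does one of its finitely many one-symbol extensions. ∎

### B. Two Further Capacities

Let $K$ be the set of infinite sequences with infinitely many prefixes in $A$.

**Definition 2.** A *cover* is a set $B\subseteq A$ that contains $\varepsilon$ and infinitely many prefixes of each $x\in K$. The *covering capacity* is

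$$\mathsf D=\inf\{\mathsf C(B):B\text{ is a cover}\}.$$

**Definition 3.** The *synchronous capacity* is

$$\mathsf S=\sup_{B,\,(t_k)}\ \inf_{v\in B}\ \liminf_{k\to\infty}\frac{\ln N_B(v,t_k)}{t_k},$$

where $B$ ranges over the nonempty subsets of $A$ and $(t_k)$ over the sequences tending to infinity.

Thus $\mathsf S$ asks that all strings of $B$ have many continuations in $B$ along one common sequence of weights.

Both quantities have geometric counterparts when $A$ is prefix-closed and all symbols have weight 1. Up to normalization, $\mathsf D$ is then the Hausdorff dimension of $K$ [8], [9]. The proof of Theorem 2 shows that $\mathsf S$ is then the symbolic version of the upper correlation dimension, in the form [10, (2.11)]. We will not use these identifications.

## III. INPUT SOURCES FOR DNCs

### A. Tree Representations

**Definition 4.** A *tree representation* $T$ of $(A,w)$ assigns to each $a\in A\setminus\{\varepsilon\}$ a parent in $A$ that is a proper prefix of $a$. Every node must have at least one child and only finitely many. The branch from $a$ to its child $b$ has weight $w(b)-w(a)$. The tree is *bounded* if its branch weights are bounded.

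These are the trees without leaves of [3], with finite branching made explicit. As in [3, Fig. 1], one child of a node may be a prefix of another. We write $T_l$ for the set of nodes at level $l$. A *ray* is an infinite path from the root, and it spells an element of $K$.

For a cover $B$ and $a\in A\setminus\{\varepsilon\}$, let $\pi_B(a)$ be the longest proper prefix of $a$ in $B$.

**Lemma 2.** *Let $(A,w)$ have a tree representation $T$.*

*(a) Every $a\in A$ is a prefix of an element of $K$. If each prefix of an infinite sequence $x$ has an extension in $A$, then $x$ is spelled by a ray of $T$, which can be chosen as a Borel function of $x$. In particular, $K$ is the set of all such $x$ and is compact.*

*(b) For every cover $B$, the map $\pi_B$ is finite-to-one. Its restriction to $B$ is a tree representation of $(B,w)$.*

*(c) Some cover has capacity $\mathsf D$.*

*Proof.* (a) The first claim holds because $T$ has no leaves. Let $T^x$ be the set of nodes that are prefixes of $x$. It is closed under taking parents.

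Suppose that $T^x$ is finite. Let $Q$ be the finite set of nodes outside $T^x$ whose parents lie in $T^x$. Take $u\prec x$ longer than all strings in $T^x\cup Q$, and an extension $a\in A$ of $u$. Then $a$ descends from some $q\in Q$, so $q\prec u\prec x$, a contradiction.

Hence $T^x$ is infinite. Fix an order on $A$, and always step to the first child that has infinitely many descendants in $T^x$. This gives the required ray.

(b) Suppose that infinitely many strings $a$ satisfy $\pi_B(a)=b$. Since the alphabet is finite, there is an infinite sequence $x$ each of whose prefixes is a proper prefix of such a string. By (a), $x\in K$. So $x$ has a prefix in $B$ longer than $b$, a contradiction. Each $b\in B$ has a child, namely the next prefix in $B$ of any $x\in K$ that extends $b$.

(c) For each $k\ge1$, take a cover whose generating function converges at $\mathsf D+1/k$. Delete finitely many strings so that the sum is at most $2^{-k}$ and all remaining lengths exceed $k$. By compactness, a finite subset $\Pi_k$ of what remains contains a prefix of each $x\in K$. Then $\{\varepsilon\}\cup\bigcup_k\Pi_k$ is a cover, and its generating function converges at every $s>\mathsf D$. ∎

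### B. Markov Sources

A *source* on $T$ is a random ray $X=(X_l)_{l\ge0}$ with $X_l\in T_l$. It is a Markov process, since a node determines its ancestors. Let $p(a)$ be the probability that $X$ visits $a$. The *entropy rate*, as defined in [3], is

$$\bar H(X)=\limsup_{l\to\infty}\frac{H_l}{L_l},\qquad H_l=H(X_l),\quad L_l=\mathrm E\,w(X_l).$$

Note that $L_l\ge l$. Suppose that $X$ almost surely stays in a set $B$, and let $s>\mathsf C(B)$. The information inequality, applied to the distribution $e^{-sw(b)}/G_B(s)$, gives $H_l\le sL_l+\ln G_B(s)$. Therefore, as in [4],

$$\bar H(X)\le\mathsf C(B).\tag{1}$$

The next lemma concerns events that have probability bounded away from zero at infinitely many levels. Their intersection may be null. We can nevertheless find a set of nodes from which they can be reached again and again.

**Lemma 3.** *Let $X$ be a source on $T$, let $l_k\to\infty$, and let $F_k\subseteq T_{l_k}$. Assume that $\mathrm P[X_{l_k}\in F_k]\ge\delta>0$ and that $p(a)\le\rho_k$ on $F_k$. After passing to a subsequence, there are a set $B\subseteq A$ containing $\varepsilon$ and constants $c_v>0$ such that each $v\in B$ has at least $c_v/\rho_k$ descendants in $B\cap F_k$ for all large $k$.*

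*Proof.* Let $\Omega_k=\{X_{l_k}\in F_k\}$. By a diagonal argument, we may assume that

$$\mu(v)=\lim_{k\to\infty}\mathrm P[\Omega_k\text{ and }X\text{ visits }v]$$

exists for every $v\in A$. The set $B=\{v:\mu(v)>0\}$ contains $\varepsilon$ and is closed under taking parents. So the events $E_j=\{X_j\notin B\}$ increase to an event $E$.

Since $T_j$ is finite, $\mathrm P[\Omega_k\cap E_j]\to0$ for each fixed $j$. Hence

$$\limsup_{k\to\infty}\mathrm P[\Omega_k\cap E]\le\inf_j\mathrm P[E\setminus E_j]=0.$$

For $v\in B$, the total probability of the descendants of $v$ in $B\cap F_k$ thus tends to $\mu(v)$. Take $c_v=\mu(v)/2$. ∎

## IV. PROBLEM STATEMENT

**Definition 5.** The *maximum entropy rate* of a tree representation $T$ is

$$\mathsf R(T)=\sup_X\bar H(X),$$

where $X$ ranges over the sources on $T$.

We keep the name from [3] but do not assume that the supremum is attained. The quantity computed in [3] is $\limsup_l\max_X H_l/L_l$. The first example shows that it can exceed $\mathsf R(T)$. Both examples have unit symbol weights and are prefix-closed, so they have a *symbol tree*, in which the parent is obtained by deleting the last symbol.

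*Example 1.* Let $A_*$ consist of the prefixes of the sequences $0^k1u0^\infty$ with $k\ge1$ and $u\in\{0,1\}^{k^2}$. Then $\mathsf C=\ln2$, and $K$ is countable. For any source on the symbol tree and any $\delta>0$, some finite number $n$ of rays carries probability at least $1-\delta$. Thus $H_l\le\ln(2n)+\delta l\ln2$, and the maximum entropy rate of this tree is 0. ◁

The second example shows that even bounded trees cannot be compared one process at a time.

*Example 2.* For $J\subseteq\{1,2,\dots\}$, let $A_J$ consist of the binary strings with 0 in every position outside $J$. Put $f(n)=|J\cap[1,n]|$. Then

$$\mathsf D=\ln2\,\liminf_n\frac{f(n)}n,\qquad \mathsf S=\mathsf C=\ln2\,\limsup_n\frac{f(n)}n.\tag{2}$$

For $\mathsf S$, take $B=A_J$ in Definition 3. For the upper bound on $\mathsf D$, take all strings whose lengths lie in a sequence realizing the lower limit. For the lower bound, apply the Borel–Cantelli lemma to fair bits in the positions of $J$. It gives $\sum_{b\in B}2^{-f(|b|)}=\infty$ for every cover $B$.

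Now let $J$ consist of the integers in $\bigcup_{i\ge0}[4^i,2\cdot4^i)$. The lower and upper limits of $f(n)/n$ are $1/3$ and $2/3$. Each of $2n$ and $2n+1$ lies in $J$ exactly when $n$ does not, so $f(2l)=2l-2f(l)+O(1)$.

Let the first symbol be 0 with probability $2/3$, and let the other free symbols be independent fair bits. On the symbol tree, this process has entropy rate $\frac23\ln2$. Form a second tree by deleting two symbols, instead of one, from strings of length at least 2 that begin with 1. Run the same process on it, through the strings of even length when the first symbol is 1. Then

$$H_l=\Big(\tfrac23f(l)+\tfrac13f(2l)\Big)\ln2+O(1)=\tfrac23\,l\ln2+O(1),\qquad L_l=\tfrac43\,l,$$

so $H_l/L_l\to\frac12\ln2$. ◁

## V. MAIN RESULTS

### A. Arbitrary Trees

**Theorem 1.** *If a DNC has a tree representation, then*

$$\{\mathsf R(T):T\text{ is a tree representation}\}=[\mathsf D,\mathsf C].$$

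*If $\mathsf D<\mathsf C$, then for each $r\in[\mathsf D,\mathsf C]$ there is a tree with $\mathsf R(T)=r$ and a source on it with $H_l/L_l\to r$.*

The obstacle to a small rate is that the tree must contain every accepted string. We build a core of capacity $r$ and put all other strings on side paths. The weights on these paths grow so fast that any source using them has rate zero.

*Proof.* **Step 1: every tree satisfies $\mathsf D\le\mathsf R(T)\le\mathsf C$.** The upper bound is (1). For the lower bound, let $0<s<\mathsf D$. A *cutset* is a set of non-root nodes that meets every ray. By Lemma 2(a), it contains a prefix of each $x\in K$.

Suppose that there are cutsets $\Pi_k$ with $G_{\Pi_k}(s)\le2^{-k}$. The strings of $\Pi_k$ then have weight at least $(k\ln2)/s$. So $\{\varepsilon\}\cup\bigcup_k\Pi_k$ is a cover of capacity at most $s$, which is impossible. Hence $c=\inf_\Pi G_\Pi(s)>0$.

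The max-flow min-cut theorem [8, Theorem 3.1] provides a function $\theta\ge0$ on $A$ with $\theta(\varepsilon)=c$ and $\theta(a)\le e^{-sw(a)}$ for $a\ne\varepsilon$, whose value at each node is the sum of its values at the children. The source with $p=\theta/c$ has $H_l\ge sL_l+\ln c$. Thus $\mathsf R(T)\ge s$.

This proves the theorem when $\mathsf D=\mathsf C$. From now on, let $\mathsf D<\mathsf C$ and fix $r\in[\mathsf D,\mathsf C]$.

**Step 2: the core.** Take a cover $B$ of capacity $\mathsf D$. Split it into $B_0,B_1,B_2$ according to the number of proper prefixes in $B$, modulo 3. Each $x\in K$ has infinitely many prefixes in each part. So $B_0$ is a cover, and each $a\in A$ has extensions of arbitrarily large weight in each part.

The set $A\setminus B$ has capacity $\mathsf C$. Let $z$ be given by Lemma 1 for this set. By Lemma 2(a), $z\in K$. Put $r_k=kr/(k+1)$, so that $r_k<\mathsf C$.

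We build a tree $U$ level by level, starting from $v_0=\varepsilon$. Suppose that level $k-1$ is finite and contains a node $v_{k-1}\prec z$.

- Give each node of level $k-1$ one child, an unused proper extension in $B_1$. Choose the child $v_k$ of $v_{k-1}$ to be a prefix of $z$. Let $W_k$ be the largest weight used so far.
- Choose an integer $t_k\ge4^kW_k$ such that $v_{k-1}$ has at least $e^{r_kt_k}$ extensions in $A\setminus B$ with weight in $(t_k-1,t_k]$. Let $F_k$ consist of $\lceil e^{r_kt_k}\rceil$ of them, and make these further children of $v_{k-1}$.

The integer $t_k$ exists, since otherwise the extensions of $v_{k-1}$ in $A\setminus B$ would have capacity at most $r_k$. As $t_k-1>W_k$, the strings in $F_k$ are unused and the $t_k$ increase strictly. It follows that $\bigcup_kF_k$ has capacity at most $r$.

The *core* $V$ is the union of $U$ with the tree on $B_0$ given by $\pi_{B_0}$. These two trees share only the root. The core is finitely branching, has no leaves, avoids $B_2$, and has capacity at most $r$.

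Consider the source on $U$ that moves from $v_{k-1}$ to $v_k$ with probability $1/2$, and otherwise to a uniform element of $F_k$. All its other moves are forced. It visits $F_k$ with probability $2^{-k}$, so

$$H_k\ge2^{-k}r_kt_k,\qquad L_k\le2^{-k}t_k+W_k\le2^{-k}t_k(1+2^{-k}).$$

Together with (1), this gives $H_k/L_k\to r$.

**Step 3: the remaining strings.** Let $M_l$ be the number of core nodes at level $l$, plus the number of $a\in A\setminus V$ for which $\pi_{B_0}(a)$ has level less than $l$. By Lemma 2(b), $M_l$ is finite.

Enumerate $A\setminus V$ as $a_1,a_2,\dots$. At stage $n$, do the following.

- If $a_n$ has not been placed, attach it to $\pi_{B_0}(a_n)$. It starts a new *side path*.
- Prolong each existing side path by one unused string of $B_2$ that properly extends its last node. If the new node has level $l$, choose it with weight at least $lM_l$.

These choices are possible, because only finitely many strings of $B_2$ have been used at any time. Every string is eventually placed and every side path becomes infinite. Branching is finite by Lemma 2(b). We obtain a tree representation $T$ of $(A,w)$. A side path has at most one node per level, so $|T_l|\le M_l$.

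A source that almost surely stays in the core has rate at most $r$, by (1). Any other source follows some particular side path with probability $\eta>0$. For large $l$, it satisfies

$$\frac{H_l}{L_l}\le\frac{\ln M_l}{\eta\,lM_l},$$

so its rate is zero. With the source from Step 2, this shows that $\mathsf R(T)=r$. ∎

**Corollary 1.** *Let a DNC have a tree representation. Its maximum entropy rate is independent of the tree if and only if $\mathsf D=\mathsf C$. This condition holds if $A$ is regular or closed under taking substrings.*

*Proof.* Only the last claim needs proof. We use an argument that goes back to Furstenberg [12]; see also [8, Chapter 3].

Let $K_u=\{x:ux\in K\}$. In both cases there are strings $u_1,\dots,u_m$ such that each $K_u$ is contained in some $K_{u_{i(u)}}$. Let $s>\mathsf D$, and take a cover $B$ with $G_B(s)<\infty$. As in Lemma 2(c), the set $\{b:u_ib\in B\}$ has a finite subset $\Pi_i$ of nonempty strings, with $G_{\Pi_i}(s)\le1/2$, that contains a prefix of each element of $K_{u_i}$.

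Every $x\in K$ can now be written as $b_1b_2\cdots$ with $b_{n+1}\in\Pi_{i(b_1\cdots b_n)}$. Each $a\in A$ is thus a product $b_1\cdots b_n$ of this kind, followed by a string of bounded length. So $G_A(s)$ is at most a constant times $\sum_n2^{-n}$, and $\mathsf C\le s$. ∎

### B. Bounded Trees

**Theorem 2.** *Every bounded tree representation $T$ of a DNC satisfies $\mathsf R(T)=\mathsf S$.*

Different paths reach a given weight at different levels, as in Example 2. On a bounded tree, however, a fixed fraction of the probability can be aligned in both level and weight. Lemma 3 lets us build a new source from this fraction alone.

*Proof.* Let all branch weights be at most $\beta$. The weights in $T_l$ then lie in $[l,\beta l]$, and $\ln|T_l|=O(l)$.

**Upper bound.** Fix a source $X$, a number $s>\mathsf S$, and $\lambda>1$ with $s/\lambda>\mathsf S$. Put

$$Q_l=\{a\in T_l:p(a)\le e^{-sw(a)}\},\qquad\delta_l=\mathrm P[X_l\in Q_l].$$

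We claim that $\delta_l\to0$. The interval $[l,\beta l]$ is covered by intervals $[t/\lambda,t]$ with $t\ge l$, whose number does not depend on $l$. If the claim fails, there are therefore $l_k\to\infty$ and $t_k\ge l_k$ such that the sets

$$F_k=\{a\in Q_{l_k}:t_k/\lambda\le w(a)\le t_k\}$$

have probabilities bounded away from zero. Apply Lemma 3 with $\rho_k=e^{-st_k/\lambda}$. Along a subsequence, each $v\in B$ satisfies $N_B(v,t_k)\ge c_ve^{st_k/\lambda}$ for large $k$. Then $\mathsf S\ge s/\lambda$, a contradiction.

Splitting the entropy sum over $Q_l$ and its complement now gives

$$H_l\le sL_l+\delta_l\ln|T_l|+1=sL_l+o(l).$$

Hence $\bar H(X)\le s$, and $\mathsf R(T)\le\mathsf S$.

**Lower bound.** Let $0<s<\mathsf S$ and $\lambda>1$. Choose $B$ and $(t_k)$ whose value in Definition 3 exceeds $s$, and fix $Z_0\in B$. Each $v\in B$ has, for large $k$, at least $e^{st_k}$ proper extensions in $B$ of weight at most $t_k$. Thin out the sequence so that this holds for $v=Z_0$ when $k=1$, and for all $v\in B$ of weight at most $t_{k-1}$ when $k>1$.

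Let $Z_k$ be uniform among these extensions of $Z_{k-1}$. Then $Z_k$ takes no value with probability above $e^{-st_k}$, and the $Z_k$ are prefixes of a random sequence $Z\in K$. By Lemma 2(a), some source $X$ on $T$ spells $Z$. If $X$ visits a node $a$ with $w(a)\ge t_k$, then $Z_k$ is one of at most $t_k$ prefixes of $a$. Thus

$$p(a)\le t_ke^{-st_k}\qquad\text{whenever }w(a)\ge t_k.\tag{3}$$

Every ray has at least $\lfloor(\lambda-1)t_k/\beta\rfloor$ nodes with weight in $[t_k,\lambda t_k]$. Their levels lie in $[t_k/\beta,\lambda t_k]$. Averaging over these levels, we find for large $k$ a level $l_k\ge t_k/\beta$ such that

$$F_k=\{a\in T_{l_k}:t_k\le w(a)\le\lambda t_k\}$$

has probability at least $(\lambda-1)/(2\beta\lambda)$.

Apply Lemma 3 with the bound (3). We obtain a subsequence and a set $B'\ni\varepsilon$ such that each $v\in B'$ has at least $e^{st_k/\lambda}$ descendants in $B'\cap F_k$ for large $k$. Thin out once more, so that the $l_k$ increase strictly and this count holds for $v=\varepsilon$ when $k=1$, and for all $v\in B'\cap F_{k-1}$ when $k>1$.

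Let the source $X'$ move from the root to a uniform element of $B'\cap F_1$, then to a uniform descendant in $B'\cap F_2$, and so on. At level $l_k$, its entropy is at least $st_k/\lambda$ and its weight is at most $\lambda t_k$. So $\mathsf R(T)\ge s/\lambda^2$. Let $\lambda\to1$ and $s\to\mathsf S$. ∎

The point $\mathsf S$ can lie anywhere in the interval. By Theorems 1 and 2, the DNC of Example 1 has $\mathsf D=\mathsf S=0$. For $\{\varepsilon\}\cup0A_J\cup1A_*$, each of the three capacities is the larger of its values for $A_J$ and $A_*$. Choosing $J$ with prescribed lower and upper densities in (2), we obtain every triple

$$0\le\mathsf D\le\mathsf S\le\mathsf C=\ln2.$$

Theorem 2 also depends on the upper limit in the definition of $\bar H$. With a lower limit, the symbol tree of Example 2 would have maximum rate $\frac13\ln2$, and the second tree at least $\frac12\ln2$.

### C. Slowly Growing Branches

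For every DNC with a bounded tree and $\mathsf S<\mathsf C$, the invariance in Theorem 2 is lost under any unbounded growth of the branch weights.

**Theorem 3.** *Let a DNC have a tree representation with branch weights at most $\beta$. Let $\phi:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. For every $r\in[\mathsf S,\mathsf C]$, there is a tree representation $T$ with $\mathsf R(T)=r$ in which each branch ending at level $l$ has weight at most $2\beta\phi(l)$.*

*Proof.* By Theorem 2, we may assume that $r>\mathsf S$. The tree given by $\pi_A$ also has branch weights at most $\beta$. Call the level $d(a)$ of $a$ in that tree its *depth*, so that $d(a)\le w(a)\le\beta d(a)$. Let $z\in K$ be given by Lemma 1 for $A$, and put

$$r_k=\frac{kr}{k+1},\qquad\sigma_k=2^{k^3},\qquad A_k=\{a\in A:\sigma_k\text{ divides }d(a)\}.$$

**Construction.** We build zones $U_1,U_2,\dots$, where one branch in $U_k$ increases the depth by $\sigma_k$. Start with $v_0=\varepsilon$ at level $m_0=0$. Suppose that $v_{k-1}\in A_k$ is a prefix of $z$ placed at level $m_{k-1}$. Choose $u_k\in A_k$ with

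$$v_{k-1}\prec u_k\prec z,\qquad w(u_k)\ge\sigma_k(m_{k-1}+1).\tag{4}$$

Each extension of $u_k$ in $A$ is an extension in $A_k$ followed by a string of weight at most $\beta\sigma_k$. So the extensions in $A_k$ have capacity $\mathsf C>r_k$. Those of weight at most $t$ have at most $t$ different depths.

Hence there is a *least* positive integer $t_k$ such that at least $e^{r_kt_k}+1$ of them have weight at most $t_k$ and a common depth $d_k$. Among these, choose a set $F_k$ of $\lceil e^{r_kt_k}\rceil$ strings that are not prefixes of $z$. Extend each $a\in F_k$ to some $x_a\in K$.

Next, choose a prefix $v_k\in A_{k+1}$ of $z$, of depth greater than $d_k$, so long that

$$m_k=m_{k-1}+\frac{d(v_k)-d(v_{k-1})}{\sigma_k}\quad\text{satisfies}\quad\phi(m_k)\ge\sigma_{k+1}.$$

Let $U_k$ consist of the strings in $A_k$ that properly extend $v_{k-1}$ and are prefixes of $v_k$ or of some $x_a$ with $a\in F_k$. The parent of such a string is its longest proper prefix in $A_k$.

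No string in $U_k$ properly extends $v_k$, so the zones are disjoint. With the root, their union $U$ forms a finitely branching tree without leaves. Branches in $U_k$ end at levels $l>m_{k-1}$ and have weight at most $\beta\sigma_k\le2\beta\phi(l)$.

The set $A\setminus U$ contains $\varepsilon$ and all strings of odd depth. It is therefore a cover, and $\pi_{A\setminus U}$ makes it a tree with branch weights at most $2\beta$. Let $T$ be the union of the two trees.

**Upper bound.** For an integer $t\ge1$, count the strings of $U_k$ that have weight at most $t$ and are not prefixes of $z$. They all extend $u_k$, and there are at most $t(e^{rt}+1)$ of them. For $t<t_k$ this follows from the minimality of $t_k$, and for $t\ge t_k$ from the size of $F_k$. By (4), only zones with $k\le t$ contribute. Thus $\mathsf C(U)\le r$.

By (1), sources in the first tree have rate at most $r$. By Theorem 2, applied to the DNC $(A\setminus U,w)$, sources in the second tree have rate at most $\mathsf S$. Any source on $T$ is a mixture of two such sources, and the choice between them adds at most $\ln2$ to $H_l$. Therefore $\mathsf R(T)\le r$.

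**Lower bound.** Put $q_k=1/k!$. Consider the source that selects the index $k$ with probability $q_k-q_{k+1}$, picks $a\in F_k$ uniformly, and follows $x_a$ in $U$. By (4) and $d_k\le t_k$, the set $F_k$ lies at the level

$$l_k=m_{k-1}+\frac{d_k-d(v_{k-1})}{\sigma_k}\le\frac{2t_k}{\sigma_k}.$$

At this level, the weight is at most $t_k$ if the selected index is $k$. It is at most $\beta d_k\le\beta t_k$ if the index is larger, and at most $\beta\sigma_{k-1}l_k$ if it is smaller. Hence

$$L_{l_k}\le\Big(q_k+\beta q_{k+1}+\frac{2\beta\sigma_{k-1}}{\sigma_k}\Big)t_k=(1+o(1))\,q_kt_k,$$

while $H_{l_k}\ge(q_k-q_{k+1})r_kt_k$. Since $l_k\to\infty$, the entropy rate is at least $r$. ∎

## VI. CONCLUSIONS

For finite alphabets and finitely branching trees without leaves, the choice of tree moves the maximum entropy rate through exactly the interval $[\mathsf D,\mathsf C]$. The interval is a single point for regular and for substring-closed constraints. Among bounded trees, the maximum is an invariant of the channel, as anticipated in [3], but its value is $\mathsf S$ and can be smaller than $\mathsf C$.

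The larger values in Theorem 3 come from rare heavy paths that dominate both the entropy and the average weight, so they should not be read as rates of typical transmissions. We have not determined how far below $\mathsf S$ the rate can fall under a prescribed unbounded growth of the branch weights.

## REFERENCES

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423 and 623–656, 1948.

[2] A. Khandekar, R. McEliece, and E. Rodemich, "The discrete noiseless channel revisited," in *Coding, Communications, and Broadcasting*. Research Studies Press, 2000, pp. 115–137.

[3] G. Böcherer, V. C. da Rocha Jr., C. Pimentel, and R. Mathar, "Maximum entropy rate of Markov sources for systems with non-regular constraints," arXiv:0809.1252, 2008.

[4] G. Böcherer, V. C. da Rocha Jr., C. Pimentel, and R. Mathar, "On the capacity of constrained systems," in *Proc. Int. ITG Conf. Source and Channel Coding*, 2010, arXiv:0911.1090.

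[5] G. Böcherer, R. Mathar, V. C. da Rocha Jr., and C. Pimentel, "Deriving the probabilistic capacity of general run-length sets using generating functions," arXiv:1001.2205, 2010.

[6] R. Timo, K. Blackmore, and L. Hanlen, "Word-valued sources: an ergodic theorem, an AEP and the conservation of entropy," arXiv:0904.3778, 2009.

[7] T. Hirschler and W. Woess, "Comparing entropy rates on finite and infinite rooted trees," arXiv:1611.07214, 2016.

[8] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[9] L. Staiger, "Kolmogorov complexity and Hausdorff dimension," *Inf. Comput.*, vol. 103, pp. 159–194, 1993.

[10] K. J. Falconer and S. Zhang, "Frostman and Fourier characterisations of fractal dimensions," arXiv:2505.21217, 2025.

[11] K. Falconer and Y. Liu, "The sequence property for fractal dimensions," arXiv:2608.06051, 2026.

[12] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, pp. 1–49, 1967.
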